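\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\be}{\mathbf{e}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of the Regret Bound for\\[.25em]
Squint in a Changing Environment}

\vspace{2em}
{\large\bf Claude. Autonomous unpublished manuscript}
\end{center}

\tableofcontents

\section{Introduction}
In prediction with expert advice, a learner repeatedly divides its trust among $K$ experts and then observes how each of them fared. Its regret is the extra loss it suffers compared to an expert. The Squint algorithm \cite{Squint} has a regret bound that improves when the losses have little variance and when many experts are good. If the environment changes, one wants such a bound on every interval of time. The main theorem of Neuteboom's thesis \cite{Thesis} provides it for an algorithm called Squint-CE.

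Squint-CE has two layers: a collection of black-box algorithms, each running on its own interval, and a meta algorithm that mixes them. The proof in \cite{Thesis}, which is the only earlier one we know for this algorithm, follows the layers. It passes to a surrogate task, splits the surrogate regret into a meta part and a black-box part, and bounds each part by a regret theorem for Exponential Weights.

We show that neither layer needs a regret analysis. When the weights of the two layers are multiplied, the losses of the black-boxes cancel. The product grows at least as fast as the corresponding term of the Squint potential, and since it is a probability it cannot exceed one. This gives the theorem, with a slightly better constant. The only result we use without proof is Jensen's inequality.

Chapter~\ref{sec:2} fixes the setting. Chapter~\ref{sec:3} discusses earlier work and the intervals on which the black-boxes run. In Chapter~\ref{sec:4} we state and prove the theorem. There we also point out a factor missing from one line of the pseudocode in \cite{Thesis}, and show that a smaller bound has an even shorter proof if the algorithm may be changed. Chapter~\ref{sec:5} compares the old and the new argument.

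\section{Prediction with Expert Advice}\label{sec:2}

\subsection{Setting}
The number of rounds $T$ is known. In round $t$ the learner chooses a probability vector $\bw_t$ on $\{1,\dots,K\}$, after which an arbitrary loss vector $\bl_t\in[0,1]^K$ is revealed. The instantaneous regret against expert $k$ is $r_t^k:=\bw_t^\top\bl_t-l_t^k\in[-1,1]$. For an interval of integers $I=[I_1,I_2]\subseteq[1,T]$, put
\[
R_I^k:=\sum_{t\in I}r_t^k,\qquad V_I^k:=\sum_{t\in I}(r_t^k)^2 .
\]
Given a prior $\pi$ on the experts and a set $\cK$ of experts with $\pi(\cK)>0$, we write $R_I^\cK$ and $V_I^\cK$ for the averages of these quantities under $\pi(k|\cK)$. Both are additive over disjoint intervals, and $V_I^\cK\le T$.

Every regret bound in our theorems is at least $1$, so the case $T=1$ is trivial and we assume $T\ge2$. Throughout, $\gamma$ is the uniform distribution on the grid of learning rates
\[
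\Gamma:=\big\{2^{-i}: i=1,\dots,\lceil\log_2\sqrt T\rceil\big\},
\]
$\be_k$ is the $k$th unit vector, and $x\vee y:=\max\{x,y\}$.

\subsection{Squint Algorithm}
Koolen and Van Erven \cite{Squint} keep a distribution $P_t$ on pairs $(\eta,k)$ of a learning rate and an expert, and play
\begin{equation}\label{eq:w}
\bw_t=\frac{\E_{P_t}[\eta\be_k]}{\E_{P_t}[\eta]}.
\end{equation}
Whatever $P_t$ is, taking the inner product with $\E_{P_t}[\eta]\,\bl_t$ shows that
\begin{equation}\label{eq:zero}
\E_{P_t}[\eta r_t^k]=0 .
\end{equation}
Squint updates by $P_{t+1}\propto P_te^{-\hat f_t}$, where
\[
\hat f_t(\eta,k):=-\eta r_t^k+(\eta r_t^k)^2 .
\]
This choice comes from the inequality $e^{x-x^2}\le1+x$ for $x\ge-\frac12$ \cite{Ineq}. It holds because $\ln(1+x)-x+x^2$ vanishes at $0$ and has derivative $x(1+2x)/(1+x)$, which is non-positive on $[-\frac12,0]$ and non-negative on $[0,\infty)$. Thus for all $\eta\in\Gamma$,
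\begin{equation}\label{eq:prod}
e^{-\hat f_t(\eta,k)}\le1+\eta r_t^k .
\end{equation}

\section{Changing Environment}\label{sec:3}

\subsection{Meta Algorithms and Specialists}
Daniely et al.\ \cite{ChEnvPr} and Jun et al.\ \cite{ChEnv} control the regret on every interval by running copies of a base algorithm under a meta algorithm. Their bounds contain an overhead of order at least $\sqrt{|I|}$, even when $V_I^\cK$ is small. Squint-CE was built to avoid this overhead, using the Exponential Weights view of Squint due to Van der Hoeven et al.\ \cite{ExpW}.

A second approach uses the specialists, or sleeping experts, of Freund et al.\ \cite{Spec}, whose weights stay fixed while they are inactive. For the mix loss this amounts to charging them the learner's own loss \cite{CV,EquivLoss}. Gaillard et al.\ \cite{Excess} and Luo and Schapire \cite{ANH} prove data-dependent bounds for sleeping experts. Zhang et al.\ \cite{Dual} obtain second-order interval bounds for convex losses from sleeping experts indexed by an interval and a learning rate, and Noarov and Roth \cite{NR} obtain second-order interval bounds through \cite{Excess}. These results concern algorithms other than Squint-CE. Our proof identifies the two layers of Squint-CE with a single specialist update, and then reads off the regret as in the original potential argument for Squint \cite[Section 2]{Squint}.

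\subsection{Geometric Covering Intervals}
The geometric covering intervals of \cite{ChEnvPr} are the intervals $[i2^n,(i+1)2^n-1]$ with integers $i\ge1$ and $n\ge0$. Let $\cB$ consist of those contained in $[1,T]$. Intervals of the same length are disjoint, so
\begin{equation}\label{eq:count}
|\cB|\le\sum_{n\ge0}T2^{-n}=2T .
\end{equation}
In place of the partition lemma of \cite{ChEnvPr}, the standard count of maximal dyadic intervals suffices.

\begin{lemma}\label{lem:cover}
Every interval $I\subseteq[1,T]$ is a disjoint union of at most $2\log_2(|I|+1)$ members of $\cB$.
\end{lemma}
\begin{proof}[\textbf{Proof}]
Members of $\cB$ are nested or disjoint, and they include the singletons. So the maximal members inside $I$ partition $I$, say into $m$ pieces. No three pieces have the same length: the middle one would have both of its neighbours of that length inside $I$, and would form a larger member of $\cB$ with one of them. Hence at least $m/2$ different powers of two occur as lengths, and $|I|\ge2^{m/2}-1$.
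\end{proof}

\section{Squint in a Changing Environment}\label{sec:4}
Algorithm~\ref{alg:SCE} is Squint-CE as defined in Sections 5.1 and 5.2 of \cite{Thesis}, written recursively and with each black-box named by its interval $J$. The black-box holds a distribution $P_t^J$ on pairs $(\eta,k)$ and is called active when $t\in J$. The meta algorithm holds a distribution $\tilde q_t$ on $\cB$. Section~\ref{subsec:weights} compares this definition with the pseudocode printed in \cite{Thesis}.

\begin{theorem}\label{thm:main}
Let $\tau$ be uniform on $\cB$ and let $\pi$ be arbitrary. For every interval $I\subseteq[1,T]$ and every $\cK$ with $\pi(\cK)>0$, Squint-CE satisfies
\[
R_I^\cK\le2\sqrt{2V_I^\cK A_I^\cK}+2A_I^\cK,
\]
where
\[
A_I^\cK:=\Big(2\log_2(|I|+2)\cdot\big(\ln(2T)+\ln\lceil\log_2\sqrt T\rceil-\ln\pi(\cK)\big)\Big)\vee1 .
\]
\end{theorem}
\noindent
This is Theorem 2 of \cite{Thesis}, with the last term lowered from $4A_I^\cK$ to $2A_I^\cK$.

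\begin{algorithm}[!ht]
\caption{Squint-CE \cite{Thesis}}\label{alg:SCE}
\begin{algorithmic}
\State \textbf{Input:} A positive prior $\tau$ on $\cB$ and a prior $\pi$ on the experts.
\State $\tilde q_1\gets\tau$, and $P_1^J\gets\gamma\times\pi$ for all $J\in\cB$
\For{$t=1$ \textbf{to} $T$}
  \State Let $q_t$ be $\tilde q_t$ conditioned on the active intervals
  \State $P_t\gets\E_{q_t}[P_t^J]$
  \State Play $\bw_t$ as in \eqref{eq:w} and observe $\bl_t$
  \State $g_t(J)\gets-\ln\E_{P_t^J}[e^{-\hat f_t}]$ for active $J$
  \State $\hat g_t\gets-\ln\E_{q_t}[e^{-g_t(J)}]$, and $g_t(J)\gets\hat g_t$ for inactive $J$
  \State $\tilde q_{t+1}(J)\propto\tilde q_t(J)e^{-g_t(J)}$
  \State $P_{t+1}^J\propto P_t^Je^{-\hat f_t}$ for active $J$, and $P_{t+1}^J\gets P_t^J$ for inactive $J$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Multiplying the Weights}

\begin{lemma}\label{lem:key}
For any positive prior $\tau$, any $J\in\cB$ and any $\eta\in\Gamma$, Squint-CE satisfies
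\[
\eta R_J^\cK-\eta^2V_J^\cK\le-\ln\big(\tau(J)\gamma(\eta)\pi(\cK)\big).
\]
\end{lemma}
\begin{proof}[\textbf{Proof}]
We follow the probability distribution $p_t(J,\eta,k):=\tilde q_t(J)P_t^J(\eta,k)$. The update of an active $P_t^J$ has normalizing constant $e^{-g_t(J)}$. The update of $\tilde q_t$ has normalizing constant $e^{-\hat g_t}$, because this is both the mean of $e^{-g_t(J)}$ on the active intervals and its value on the others. By \eqref{eq:prod} and \eqref{eq:zero},
\begin{equation}\label{eq:ghat}
e^{-\hat g_t}=\E_{P_t}[e^{-\hat f_t}]\le1+\E_{P_t}[\eta r_t^k]=1 .
\end{equation}
So at the point $(J,\eta,k)$ we have $p_{t+1}=p_t$ if $t\notin J$, while for $t\in J$,
\[
p_{t+1}=p_t\cdot e^{\hat g_t-g_t(J)}\cdot e^{g_t(J)-\hat f_t}\ge p_t\,e^{-\hat f_t}.
\]
Iterating from $p_1=\tau\times\gamma\times\pi$ and applying Jensen's inequality, we get
\begin{align*}
1\ge\sum_{k\in\cK}p_{T+1}(J,\eta,k)
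&\ge\tau(J)\gamma(\eta)\sum_{k\in\cK}\pi(k)\,e^{\eta R_J^k-\eta^2V_J^k}\\
&\ge\tau(J)\gamma(\eta)\pi(\cK)\,e^{\eta R_J^\cK-\eta^2V_J^\cK}.\qedhere
\end{align*}
\end{proof}

\subsection{Proving the Bound}
It remains to choose a learning rate, which can be done directly on the grid.

\begin{lemma}\label{lem:tune}
Let $0\le V\le T$ and $A\ge1$. If $\eta R-\eta^2V\le A$ for all $\eta\in\Gamma$, then $R\le2\sqrt{2VA}+2A$.
\end{lemma}
\begin{proof}[\textbf{Proof}]
Take the largest $\eta\in\Gamma$ with $\eta^2V\le2A$, which exists since $\min\Gamma\le1/\sqrt T$. Then $R\le\eta V+A/\eta\le\sqrt{2VA}+A/\eta$. If $\eta=\frac12$, the last term is $2A$. Otherwise $(2\eta)^2V>2A$ by maximality, so it is less than $\sqrt{2VA}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Sum Lemma~\ref{lem:key} over the partition of $I$ from Lemma~\ref{lem:cover}. Since $\tau(J)\ge1/(2T)$ by \eqref{eq:count}, every $\eta\in\Gamma$ satisfies
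\[
\eta R_I^\cK-\eta^2V_I^\cK\le2\log_2(|I|+1)\cdot\big(\ln(2T)+\ln|\Gamma|-\ln\pi(\cK)\big)\le A_I^\cK .
\]
Now apply Lemma~\ref{lem:tune}.
\end{proof}

\noindent
The proof of the main theorem is complete. The rest of this chapter is not needed for it.

\subsection{The Weight Vector}\label{subsec:weights}
Section 5.1 of \cite{Thesis} defines $\bw_t$ by \eqref{eq:w} with $P_t=\E_{q_t}[P_t^J]$, as we do. It then expands this definition into a closed formula, which is copied into the pseudocode. The third equality of that expansion omits the normalizing constant
\[
Z_t^J:=\E_{\gamma\times\pi}\Big[e^{-\sum_{s\in J,\,s<t}\hat f_s}\Big]
\]
of $P_t^J$. This constant depends on $J$, so the term for $J$ should be divided by $Z_t^J$ in both the numerator and the denominator.

The omission can change the weights. Take $T=3$, $K=2$, uniform priors, $\bl_1=(0,0)$ and $\bl_2=(0,1)$. Then $\Gamma=\{\frac12\}$, and $q_3$ is uniform on $[3,3]$ and $[2,3]$. These black-boxes hold $\pi$ and $P\propto(e^{3/16},e^{-5/16})$ respectively. The definition gives $\bw_3=(\pi+P)/2$, whereas the printed formula gives $(\pi+ZP)/(1+Z)$ with $Z=(e^{3/16}+e^{-5/16})/2<1$.

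The proof in \cite{Thesis} is about the definition, because its Lemma 6 rests on \eqref{eq:ghat}, and only \eqref{eq:w} guarantees that inequality. Indeed, any other probability vector $\mathbf v$ has $v^j>w_t^j$ for some $j$, and playing it against $\bl_t=\varepsilon\be_j$ gives
\[
e^{-\hat g_t}=1+\varepsilon\,\E_{P_t}[\eta]\,(v^j-w_t^j)+O(\varepsilon^2)>1
\]
for small $\varepsilon>0$. We therefore treat the omission as a misprint, and make no claim about the rule obtained by leaving it uncorrected.

\subsection{Improving the Bound}
Theorem 3 of \cite{Thesis} trades $\ln T$ for $\ln I_2$ by using the prior of Jun et al.\ \cite{ChEnv}. It follows in the same way.

\begin{theorem}\label{thm:prior}
Let $\tau(J)\propto J_1^{-2}(1+\lfloor\log_2J_1\rfloor)^{-1}$ for $J=[J_1,J_2]\in\cB$. Then the bound of Theorem~\ref{thm:main} holds with $\ln(2T)$ replaced by $\frac12+3\ln I_2$.
\end{theorem}
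\begin{proof}[\textbf{Proof}]
The length of a member of $\cB$ starting at $s$ is a power of two in $[1,s]$, and there are $1+\lfloor\log_2s\rfloor\le s$ such powers. So the normalizing constant of $\tau$ is at most $\sum_{s\ge1}s^{-2}<e^{1/2}$, and $\tau(J)\ge e^{-1/2}I_2^{-3}$ for $J\subseteq I$. Use this in place of $\tau(J)\ge1/(2T)$.
\end{proof}

If one wants only the guarantee and is free to change the algorithm, the covering intervals can be dropped too. Start from $u_1(\eta,k):=1$, play \eqref{eq:w} with $P_t(\eta,k)\propto\gamma(\eta)\pi(k)u_t(\eta,k)$, and update by
\begin{equation}\label{eq:share}
u_{t+1}(\eta,k):=1+(1+\eta r_t^k)\,u_t(\eta,k).
\end{equation}
This takes $O(K\ln T)$ operations per round. It combines the product update of \cite{Excess,Squint} with Fixed Share \cite{FS} at switching rate $1/(t+1)$. Adamskiy et al.\ \cite{EquivLoss} showed that Fixed Share with such rates controls the mix loss regret on every interval. The recursion also has the form of the Shiryaev--Roberts statistic from change detection \cite{Roberts}.

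\begin{theorem}\label{thm:share}
The algorithm \eqref{eq:share} satisfies the bound of Theorem~\ref{thm:main} with $A_I^\cK$ replaced by the smaller quantity
\[
\big(\ln I_2+\ln\lceil\log_2\sqrt T\rceil-\ln\pi(\cK)\big)\vee1 .
\]
\end{theorem}
\begin{proof}[\textbf{Proof}]
By \eqref{eq:zero}, the mean $\E_{\gamma\times\pi}[u_t]$ increases by one in each round, so it equals $t$. Iterating \eqref{eq:share} from $u_{I_1}\ge1$ and using \eqref{eq:prod} gives
\[
u_{I_2+1}(\eta,k)-1\ge\prod_{t\in I}(1+\eta r_t^k)\ge e^{\eta R_I^k-\eta^2V_I^k}.
\]
Take the mean under $\gamma\times\pi$, and on the right keep only one $\eta$ and the experts in $\cK$. Jensen's inequality yields $I_2\ge\gamma(\eta)\pi(\cK)e^{\eta R_I^\cK-\eta^2V_I^\cK}$ for every $\eta\in\Gamma$, and Lemma~\ref{lem:tune} applies.
\end{proof}

\section{Conclusion}\label{sec:5}
We proved both interval regret bounds of \cite{Thesis} for Squint-CE, with the additive term halved. Our proof shares three elementary facts with the original: the inequality \eqref{eq:ghat}, the value of the normalizing constant of $\tilde q_t$, and the existence of a short dyadic partition.

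The original proof connects these facts through the surrogate regret. It decomposes that regret into two parts, bounds each by a Kullback--Leibler divergence using the Exponential Weights theorem and the Donsker--Varadhan lemma, evaluates the divergences, and converts back to the true regret. Lemma~\ref{lem:key} replaces all of these steps by one cancellation in the product $\tilde q_t(J)P_t^J(\eta,k)$. For the one-line algorithm \eqref{eq:share}, the normalizing constants and the partition are not needed either, and the factor $2\log_2(|I|+2)$ disappears from the bound.

\phantomsection
\addcontentsline{toc}{section}{References}
\begin{thebibliography}{15}

\bibitem{EquivLoss}
Dmitry Adamskiy, Wouter M. Koolen, Alexey Chernov, and Vladimir Vovk.
\newblock A closer look at adaptive regret.
\newblock \emph{Journal of Machine Learning Research}, 17(23):1--21, 2016.

\bibitem{Ineq}
Nicol\`o Cesa-Bianchi, Yishay Mansour, and Gilles Stoltz.
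\newblock Improved second-order bounds for prediction with expert advice.
\newblock \emph{Machine Learning}, 66(2--3):321--352, 2007.

\bibitem{CV}
Alexey Chernov and Vladimir Vovk.
\newblock Prediction with expert evaluators' advice.
\newblock In \emph{Algorithmic Learning Theory}, 2009.

\bibitem{ChEnvPr}
Amit Daniely, Alon Gonen, and Shai Shalev-Shwartz.
\newblock Strongly adaptive online learning.
\newblock In \emph{International Conference on Machine Learning}, pages 1405--1411, 2015.

\bibitem{Spec}
Yoav Freund, Robert E. Schapire, Yoram Singer, and Manfred K. Warmuth.
\newblock Using and combining predictors that specialize.
\newblock In \emph{ACM Symposium on Theory of Computing}, pages 334--343, 1997.

\bibitem{Excess}
Pierre Gaillard, Gilles Stoltz, and Tim van Erven.
\newblock A second-order bound with excess losses.
\newblock In \emph{Conference on Learning Theory}, 2014. arXiv:1402.2044.

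\bibitem{FS}
Mark Herbster and Manfred K. Warmuth.
\newblock Tracking the best expert.
\newblock \emph{Machine Learning}, 32(2):151--178, 1998.

\bibitem{ChEnv}
Kwang-Sung Jun, Francesco Orabona, Stephen Wright, and Rebecca Willett.
\newblock Improved strongly adaptive online learning using coin betting.
\newblock In \emph{Artificial Intelligence and Statistics}, pages 943--951, 2017.

\bibitem{Squint}
Wouter M. Koolen and Tim van Erven.
\newblock Second-order quantile methods for experts and combinatorial games.
\newblock In \emph{Conference on Learning Theory}, pages 1155--1175, 2015.

\bibitem{ANH}
Haipeng Luo and Robert E. Schapire.
\newblock Achieving all with no parameters: Adaptive NormalHedge.
\newblock arXiv:1502.05934, 2015.

\bibitem{Thesis}
Thom Neuteboom.
\newblock \emph{Modifying Squint for Prediction with Expert Advice in a Changing Environment}.
\newblock Bachelor thesis supervised by Tim van Erven, Leiden University, 2020. arXiv:2209.06826, 2022.

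\bibitem{NR}
Georgy Noarov and Aaron Roth.
\newblock Defensive boosting for online probabilistic forecasting.
\newblock arXiv:2608.13554, 2026.

\bibitem{Roberts}
S. W. Roberts.
\newblock A comparison of some control chart procedures.
\newblock \emph{Technometrics}, 8(3):411--430, 1966.

\bibitem{ExpW}
Dirk van der Hoeven, Tim van Erven, and Wojciech Kot{\l}owski.
\newblock The many faces of exponential weights in online learning.
\newblock In \emph{Conference on Learning Theory}, pages 2067--2092, 2018.

\bibitem{Dual}
Lijun Zhang, Guanghui Wang, Wei-Wei Tu, and Zhi-Hua Zhou.
\newblock Dual adaptivity: A universal algorithm for minimizing the adaptive regret of convex functions.
\newblock arXiv:1906.10851, 2019.

\end{thebibliography}

\end{document}
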